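\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}_d}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}[lem]{Assumption}
\newtheorem{theorem}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\title{Consumption and Investment in Rank-Based Models:\\ Verification without Local Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Itkin's verification theorem for consumption and investment in a rank-based market with bounded, uniformly elliptic coefficients and rank-based constraints. The theorem identifies the value function with a solution of an HJB equation with Neumann boundary conditions. It requires that solution to be classical, nonnegative and of polynomial growth, with a maximizer satisfying Lipschitz and linear growth bounds in wealth. The Neumann conditions make the solution twice continuously differentiable as a function of the unranked capitalizations, so the ordinary It\^o formula applies. The proof needs neither the dynamics of the ranked process nor local times, and the original hypothesis on triple collisions is dropped.
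\end{abstract}

\section{Introduction}
An investor trades a bond and $d$ stocks with capitalizations $X=(X_1,\dots,X_d)$ and consumes out of her wealth $V^w_{\pi,c}$. If she starts at time $t$ with wealth $w$ and $X(t)=x$, the best expected utility available to her is
\begin{equation}\label{eqn:value}
v(t,x,w)=\sup_{(\pi,c)\in\Acal_T(t,x,w)}\E\bigg[\int_t^T e^{-\beta s}U_1\big(c(s)\big)ds+U_2\big(V^w_{\pi,c}(T)\big)\bigg],
\end{equation}
in the notation of Section~\ref{sec:problem}. Merton \cite{Merton} computed $v$ for power utility and geometric Brownian prices. In the \emph{rank-based} models of stochastic portfolio theory \cite{Fernholz}, drifts and volatilities are assigned to stocks by rank, and so may jump whenever one stock overtakes another.

For these models Itkin \cite[Theorem~3.1]{Itkin} proved that $v(t,x,w)=\wt v(t,x_{()},w)$. Here $x_{()}$ is the decreasing rearrangement of $x$, and $\wt v$ is a nonnegative classical solution of a Hamilton--Jacobi--Bellman (HJB) equation with Neumann conditions on the cone of ordered vectors. The coefficients are assumed bounded and uniformly elliptic and the constraints rank-based. Moreover, $\wt v$ must grow at most polynomially and admit a maximizer with Lipschitz and linear growth bounds. The proof in \cite{Itkin}, the only one we know of, follows the ranked process $X_{()}$. It uses the decomposition of ranked semimartingales due to Banner and Ghomrasni \cite{BG} to obtain a reflected stochastic differential equation for $X_{()}$. It then identifies the reflection term under the extra hypothesis that collisions of three or more stocks produce no local time \cite[Assumption~2.5]{Itkin}, and cancels this term against the Neumann conditions.

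We prove the same theorem without these steps and without the extra hypothesis (Theorem~\ref{thm:main}). Although $x\mapsto x_{()}$ is not differentiable, the Neumann conditions force the composition
\[
u(t,x,w)=\wt v(t,x_{()},w)
\]
to be of class $C^{1,2}$, however many coordinates of $x$ coincide (Lemma~\ref{lem:smooth}). We can therefore apply It\^o's formula to $u$ and the process $X$ itself, on an open set, and no boundary term arises. What remains is the textbook verification argument \cite[Section~3.5]{Pham}, which \cite{Itkin} also follows. We shorten its last step by using a moment bound at stopping times in place of the maximal estimate \cite[Lemma~2.4]{Itkin}. From stochastic analysis the proof takes only It\^o's formula, optional stopping and the solvability of Lipschitz equations.

The calculus behind Lemma~\ref{lem:smooth} is not new. It is even reflection across a Neumann boundary, and the differentiability of symmetric functions was studied by Ball \cite{Ball}. In prediction with expert advice, functions of ranked coordinates are shown to be $C^2$ in this way by Kobzar, Kohn and Wang \cite[Appendix~J.2]{KKW}, by Calder and Drenska \cite{CD}, and by Bayraktar, Ekren and Kolliopoulos \cite[Section~3]{BEK}. Our proof of the lemma, which we give in full, is closest to the argument in \cite{CD}. The contribution of this note is to observe that the lemma can replace the analysis of the ranked process in \cite{Itkin}.

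Section~\ref{sec:problem} sets up the market and the control problem. Section~\ref{sec:HJB} states the HJB equation and proves that $u$ is smooth, and Section~\ref{sec:verification} proves the theorem. Section~\ref{sec:first_order} recovers the explicit solutions of \cite{Itkin} for first-order models.

\paragraph{Notation} Let $d\ge2$. For $x\in(0,\infty)^d$, let $\Rcal_i(x)$ be the rank of $x_i$, counted from the largest coordinate, with ties going to the smaller index. The permutation matrix $P_x$ with entries $(P_x)_{ki}=1_{\{\Rcal_i(x)=k\}}$ sorts $x$, that is, $P_xx=x_{()}$. We put
\[
\Ocal=(0,\infty)^{d+1},\qquad K=\{(y,w)\in\Ocal: y_1\ge\dots\ge y_d\},
\]
and write $K^\circ$ for the interior of $K$. Permutation matrices always permute $d$ coordinates. They act on $\R^{d+1}$ by leaving the last coordinate fixed, so that $P_x(x,w)=(x_{()},w)\in K$. Finally, $e_k$ is the $k$th unit vector and $\one=(1,\dots,1)^\top\in\R^d$.

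\section{The consumption-investment problem}\label{sec:problem}

\subsection{Financial market}
The setting is that of \cite{Itkin}, written with the matrices $P_x$. Fix a horizon $T\in(0,\infty)$. The bond earns interest at rate $r\in\R$, and the capitalizations take values in $(0,\infty)^d$ and solve
\begin{equation}\label{eqn:X}
dX(s)=\diag(X(s))\big(\mu(s,X(s))ds+\sigma(s,X(s))dW(s)\big),\qquad X(t)=x.
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion and
\[
\mu(s,x)=P_x^\top\wt\mu(s,x_{()}),\qquad \sigma(s,x)=P_x^\top\wt\sigma(s,x_{()})P_x
\]
for measurable functions $\wt\mu$ and $\wt\sigma$ with values in $\R^d$ and $\R^{d\times d}$.

\begin{assum}\label{ass:coefficients}
The functions $\wt\mu,\wt\sigma$ are bounded, and $\wt a=\wt\sigma\wt\sigma^\top\ge\varepsilon I$ for some $\varepsilon>0$.
\end{assum}

Weak solutions of \eqref{eqn:X} then exist, because the equation for $\log X$ has bounded, measurable, uniformly elliptic coefficients \cite[Theorem~2.6.1]{Krylov}. For each $(t,x)$ we fix an arbitrary one and work in the augmented filtration $\Fcal^{X,W}$ of $(X,W)$. All we need to know about collisions is that they occupy no time. This is standard, and we include the short proof.

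\begin{lem}\label{lem:ties}
Under Assumption~\ref{ass:coefficients}, almost surely the coordinates of $X(s)$ are distinct for almost every $s\in[t,T]$.
\end{lem}
\begin{proof}
For $i\ne j$, the process $\Delta=\log X_i-\log X_j$ has bounded drift and volatility, and $d\langle\Delta\rangle\ge2\varepsilon\,ds$. For $\delta>0$, the function $\varphi(\xi)=\sqrt{\xi^2+\delta^2}$ is convex, with $|\varphi'|\le1$ and $\varphi''(0)=1/\delta$. By It\^o's formula,
\[
\frac{\varepsilon}{\delta}\,\E\int_t^T1_{\{\Delta(s)=0\}}ds\le\E\bigg[\varphi(\Delta(T))-\varphi(\Delta(t))-\int_t^T\varphi'(\Delta)\,d\Delta\bigg].
\]
Since $|\varphi'|\le 1$, the right-hand side is bounded uniformly in $\delta$. Let $\delta\downarrow0$.
\end{proof}

\subsection{The stochastic optimal control problem}
A control is a predictable pair $(\pi,c)$ of portfolio weights $\pi(s)\in\R^d$ and consumption rates $c(s)\ge0$ with $\int_t^T(\|\pi\|^2+c)ds<\infty$ almost surely. The last condition serves only to define the wealth $V=V^w_{\pi,c}$, which starts from $V(t)=w>0$ and satisfies
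\begin{equation}\label{eqn:V}
dV=\Big(V\big(r+\pi^\top(\mu(s,X)-r\one)\big)-c\Big)ds+V\pi^\top\sigma(s,X)\,dW.
\end{equation}
In \eqref{eqn:value}, $\beta>0$ is a constant and $U_1,U_2:(0,\infty)\to(0,\infty)$ are increasing and concave. We set $U_1(0)=U_1(0+)$.

\subsection{Control set}
Constraints are described by nonempty measurable sets $A(x,w)\subset\R^d\times[0,\infty)$. A control belongs to $\Acal_T(t,x,w)$ if $V(s)>0$ and $(\pi(s),c(s))\in A(X(s),V(s))$ for all $s\in[t,T]$. Listing the weights by rank turns $A(x,w)$ into $\wt A(x,w)=\{(P_x\pi,c):(\pi,c)\in A(x,w)\}$. We require the constraints to be rank-based in the following sense.

\begin{assum}\label{ass:constraints}
For all $(x,w)\in\Ocal$, the sets $\wt A(x,w)$ and $\wt A(x_{()},w)$ coincide. Equivalently,
\begin{equation}\label{eqn:constraints}
(\pi,c)\in A(x,w)\iff(P_x\pi,c)\in\wt A(x_{()},w).
\end{equation}
\end{assum}

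\section{Dynamic programming approach}
Let $D_\ge=[0,T)\times K$, $D_>=[0,T)\times K^\circ$ and $\overline D_\ge=[0,T]\times K$. The symbols $\nabla$ and $\nabla^2$ refer to all $d+1$ space variables. By $\wt v\in C^{1,2}(D_\ge)$ we mean only that $\wt v$ is continuous on $D_\ge$ and that $\partial_t\wt v$, $\nabla\wt v$, $\nabla^2\wt v$ exist on $D_>$ and extend continuously to $D_\ge$. The fundamental theorem of calculus then holds for $\wt v$ along every segment in $D_\ge$, and for $\nabla\wt v(t,\cdot)$ along every segment in $K$, since these are limits of segments in $D_>$ and $K^\circ$.

\subsection{The HJB equation and its symmetric extension}\label{sec:HJB}
For $(t,y,w)\in D_\ge$ and $(\wt\pi,c)\in\R^d\times[0,\infty)$, define
\begin{equation}\label{eqn:bSigma}
b=\begin{pmatrix}\diag(y)\wt\mu(t,y)\\ w\big(r+\wt\pi^\top(\wt\mu(t,y)-r\one)\big)-c\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\diag(y)\\ w\wt\pi^\top\end{pmatrix}\wt\sigma(t,y),
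\end{equation}
and, given $\wt v\in C^{1,2}(D_\ge)$,
\[
G(t,y,w;\wt\pi,c)=\partial_t\wt v+b^\top\nabla\wt v+\tfrac12\tr\big(\Sigma\Sigma^\top\nabla^2\wt v\big)+e^{-\beta t}U_1(c).
\]
Multiplying out the blocks shows that $G$ is the expression $(\partial_t+L^Y)\wt v+\wt H_{\wt\pi,c}$ of \cite[Section~3.1]{Itkin}. In particular, $G$ has the same maximizers in $(\wt\pi,c)$ as the Hamiltonian $\wt H$ used there. The HJB equation reads
\begin{equation}\label{eqn:HJB}
\sup_{(\wt\pi,c)\in\wt A(y,w)}G(t,y,w;\wt\pi,c)=0\ \text{ on }D_>,\qquad \wt v(T,y,w)=U_2(w)\ \text{ on }K,
\end{equation}
and the Neumann conditions are
\begin{equation}\label{eqn:neumann}
(e_k-e_{k+1})^\top\nabla\wt v=0\ \text{ on }D_\ge\cap\{y_k=y_{k+1}\},\qquad k=1,\dots,d-1.
\end{equation}
They enter the proof only through the next lemma.

\begin{lem}\label{lem:smooth}
If $\wt v\in C^{1,2}(D_\ge)$ satisfies \eqref{eqn:neumann}, then $u(t,x,w)=\wt v(t,x_{()},w)$ belongs to $C^{1,2}([0,T)\times\Ocal)$. For $z\in\Ocal$ and any permutation matrix $P$ with $Pz\in K$, we have $\partial_tu(t,z)=\partial_t\wt v(t,Pz)$ and
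\begin{equation}\label{eqn:derivatives}
\nabla u(t,z)=P^\top\nabla\wt v(t,Pz),\qquad\nabla^2u(t,z)=P^\top\nabla^2\wt v(t,Pz)P.
\end{equation}
\end{lem}
\begin{proof}
The formula for $\partial_tu$ and its continuity hold because sorting is continuous and does not involve $t$. For the space derivatives, we first show that if a permutation matrix $S$ fixes a point $\zeta\in K$, then
\begin{equation}\label{eqn:invariance}
S^\top\nabla\wt v(t,\zeta)=\nabla\wt v(t,\zeta),\qquad S^\top\nabla^2\wt v(t,\zeta)S=\nabla^2\wt v(t,\zeta).
\end{equation}
Equal entries among $\zeta_1\ge\dots\ge\zeta_d$ form consecutive blocks, so $S$ is a product of adjacent transpositions that fix $\zeta$. We may therefore assume that $S=I-nn^\top$, where $n=e_k-e_{k+1}$, $k<d$, and $\zeta$ lies in the convex face $F=K\cap n^\perp$. By \eqref{eqn:neumann}, $n^\top\nabla\wt v(t,\cdot)=0$ on $F$, which gives the first identity. Differentiating this relation along the segment from $\zeta$ to any $\zeta'\in F$ gives $n^\top\nabla^2\wt v(t,\zeta)(\zeta'-\zeta)=0$. The vectors $\zeta'-\zeta$ span $n^\perp$, as $F$ has nonempty interior in $n^\perp$. Thus $n$ is an eigenvector of the symmetric matrix $\nabla^2\wt v(t,\zeta)$. This matrix therefore commutes with $nn^\top$, and so with $S$, which gives the second identity.

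If $Pz$ and $Qz$ both lie in $K$, they are the same point, and $S=QP^\top$ fixes it. By \eqref{eqn:invariance}, the right-hand sides in \eqref{eqn:derivatives} do not depend on the choice of $P$; call them $g(t,z)$ and $\Gamma(t,z)$. They are continuous on each of the finitely many relatively closed sets $[0,T)\times P^\top K$, hence on their union $[0,T)\times\Ocal$. A segment $[z,z+h]\subset\Ocal$ splits into finitely many segments, each contained in one of the convex sets $P^\top K$. Applying the fundamental theorem of calculus on each and adding, we get
\[
u(t,z+h)-u(t,z)=\int_0^1g(t,z+\rho h)^\top h\,d\rho,\qquad g(t,z+h)-g(t,z)=\int_0^1\Gamma(t,z+\rho h)h\,d\rho.
\]
Since $g$ and $\Gamma$ are continuous, $\nabla u=g$ and $\nabla^2u=\Gamma$.
\end{proof}

\subsection{Verification theorem}\label{sec:verification}
The following is \cite[Theorem~3.1]{Itkin} with the hypothesis on collision local times omitted.

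\begin{theorem}[Verification theorem]\label{thm:main}
Under Assumptions~\ref{ass:coefficients} and~\ref{ass:constraints}, let $\wt v\in C^{1,2}(D_\ge)\cap C(\overline D_\ge)$ solve \eqref{eqn:HJB} and \eqref{eqn:neumann}. Let $(\wt\pi^*,\wt c^*)$ be a measurable function on $D_\ge$ whose value at each $(t,y,w)$ maximizes $G(t,y,w;\cdot)$ over $\wt A(y,w)$. Assume that there are $C,L>0$ and $p\ge1$ such that
\begin{equation}\label{eqn:growth}
0\le\wt v(t,y,w)\le C(1+\|y\|^p+w^p)\quad\text{on }\overline D_\ge
\end{equation}
and, for all $(t,y,w),(t,y,w')\in D_\ge$,
\begin{equation}\label{eqn:Lipschitz}
\begin{aligned}
\|w\wt\pi^*(t,y,w)-w'\wt\pi^*(t,y,w')\|+|\wt c^*(t,y,w)-\wt c^*(t,y,w')|&\le L|w-w'|,\\
\|w\wt\pi^*(t,y,w)\|+|\wt c^*(t,y,w)|&\le Cw.
\end{aligned}
\end{equation}
Then $v(t,x,w)=\wt v(t,x_{()},w)$ on $[0,T]\times\Ocal$, whichever weak solution of \eqref{eqn:X} is used. The supremum in \eqref{eqn:value} is attained by a control with wealth $V^*$ that satisfies, for $s\in[t,T)$,
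\begin{equation}\label{eqn:feedback}
\pi^*(s)=P_{X(s)}^\top\wt\pi^*\big(s,X_{()}(s),V^*(s)\big),\qquad c^*(s)=\wt c^*\big(s,X_{()}(s),V^*(s)\big).
\end{equation}
\end{theorem}

We use It\^o's existence theorem in the following form \cite[Section~2.5]{Krylov}. Suppose that the coefficients $f_0(s,\omega,\xi)\in\R$ and $f_1(s,\omega,\xi)\in\R^d$ are predictable, vanish at $\xi=0$, and are Lipschitz in $\xi\in\R$ uniformly in $(s,\omega)$. Then $dV=f_0(s,V)ds+f_1(s,V)^\top dW$, $V(t)=w$, has a unique continuous adapted solution on $[t,T]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=T$ is the terminal condition, so let $t<T$. Put $u(s,x,w)=\wt v(s,x_{()},w)$, and abbreviate $P=P_{X(s)}$ and $Y=X_{()}$.

\smallskip\noindent\emph{Step 1: the upper bound.}
Let $(\pi,c)$ be admissible, with wealth $V$, and set $Z=(X,V)$ and $\wt\pi=P\pi$. The process
\[
N(s)=u(s,Z(s))+\int_t^se^{-\beta q}U_1(c(q))dq,\qquad s\in[t,T],
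\]
is continuous and nonnegative, and $\E[N(T)]$ is the expected utility of $(\pi,c)$. Since $\diag(X)P^\top=P^\top\diag(Y)$, equations \eqref{eqn:X} and \eqref{eqn:V} say that
\[
dZ=P^\top\big(b\,ds+\Sigma P\,dW\big),
\]
with $b$ and $\Sigma$ from \eqref{eqn:bSigma} evaluated at $(s,Y,V;\wt\pi,c)$. The process $Z$ stays in the open set $\Ocal$, so by Lemma~\ref{lem:smooth} It\^o's formula applies to $u(s,Z(s))$ for $s<T$. The permutation matrices cancel in the drift, by \eqref{eqn:derivatives} and $PP^\top=I$, and leave
\begin{equation}\label{eqn:Ito}
dN=G(s,Y,V;\wt\pi,c)\,ds+dM,
\end{equation}
where $M$ is a continuous local martingale on $[t,T)$ with $M(t)=0$. Almost surely $(s,Y,V)\in D_>$ for almost every $s$, by Lemma~\ref{lem:ties}, and at these times the drift is nonpositive, by \eqref{eqn:constraints} and \eqref{eqn:HJB}. Choose stopping times $\tau_m<T$ increasing to $T$ such that each $M(\cdot\wedge\tau_m)$ is bounded. Then
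\begin{equation}\label{eqn:stopped}
\E[N(\tau_m)]\le u(t,x,w),
\end{equation}
and Fatou's lemma gives $\E[N(T)]\le u(t,x,w)$. Hence $v\le u$.

\smallskip\noindent\emph{Step 2: the feedback control is admissible.}
Let $\theta(s,\xi)=\xi\wt\pi^*(s,Y(s),\xi)$ and $\kappa(s,\xi)=\wt c^*(s,Y(s),\xi)$ for $\xi>0$ and $s<T$, and let both be zero otherwise. By \eqref{eqn:Lipschitz} they are uniformly Lipschitz in $\xi\in\R$. Thus the equation
\begin{equation}\label{eqn:closed_loop}
dV^*=\big(rV^*+\theta(s,V^*)^\top(\wt\mu(s,Y)-r\one)-\kappa(s,V^*)\big)ds+\theta(s,V^*)^\top\wt\sigma(s,Y)P\,dW
\end{equation}
has a unique solution with $V^*(t)=w$. Its coefficients are bounded by a constant times $|V^*|$, so
\begin{equation}\label{eqn:linear}
dV^*=V^*(\alpha\,ds+\eta^\top dW)\quad\text{with $\alpha,\eta$ bounded and predictable.}
\end{equation}
Hence $V^*/w$ is a stochastic exponential, and $V^*>0$. Define $(\pi^*,c^*)$ by \eqref{eqn:feedback}. At $s=T$, which does not affect the utility, use the same formulas with the time argument of $\wt\pi^*,\wt c^*$ set to $0$. Then \eqref{eqn:closed_loop} is the wealth equation \eqref{eqn:V} for this control, which is admissible by \eqref{eqn:constraints}.

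\smallskip\noindent\emph{Step 3: it attains the bound.}
For $(\pi^*,c^*)$ the drift in \eqref{eqn:Ito} vanishes almost everywhere, so \eqref{eqn:stopped} is an equality. Each coordinate $Z_i$ of $Z=(X,V^*)$ satisfies an equation of the form \eqref{eqn:linear}. By It\^o's formula, $e^{-\lambda s}Z_i(s)^{2p}$ is a positive local supermartingale for any constant $\lambda\ge 2p|\alpha|+2p^2\|\eta\|^2$, and therefore
\[
\E\big[Z_i(\tau_m)^{2p}\big]\le e^{\lambda T}Z_i(t)^{2p}.
\]
By \eqref{eqn:growth}, the variables $u(\tau_m,Z(\tau_m))$ are bounded in $L^2$, hence uniformly integrable. The integral term of $N(\tau_m)$ increases with $m$. It follows that $\E[N(T)]=\lim_m\E[N(\tau_m)]=u(t,x,w)$.
\end{proof}

\begin{remark}[The ranked problem]
Itkin also identifies $v$ with the value of a ranked problem \cite[(3.4)]{Itkin}, and this follows at once. The process $B=\int_t^\cdot P\,dW$ is a Brownian motion by L\'evy's theorem. The ranked problem allows those $(\wt\pi,c)$ that are predictable for the filtration $\Fcal^{Y,B}$ of $(Y,B)$ and for which $(P^\top\wt\pi,c)$ is admissible, with the same wealth and utility. Its value is therefore at most $v$. Equation \eqref{eqn:closed_loop} involves $(X,W)$ only through $(Y,B)$, so it can be solved in $\Fcal^{Y,B}$, and by uniqueness the solution is $V^*$. Thus $(P\pi^*,c^*)$ is allowed in the ranked problem, and the two values agree.
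\end{remark}

\begin{remark}[Ellipticity]
Once a weak solution of \eqref{eqn:X} is given, ellipticity is used only in Lemma~\ref{lem:ties}, and that lemma is needed only because \eqref{eqn:HJB} is not imposed at ties. If the equation in \eqref{eqn:HJB} holds on all of $D_\ge$, the theorem remains true without ellipticity, for any weak solution of \eqref{eqn:X} that exists.
\end{remark}

\section{First-order models}\label{sec:first_order}
Let $\wt\mu$ and $\wt\sigma$ be constant, with $\wt a$ positive definite, and let $U_1(w)=U_2(w)=w^{1-\gamma}/(1-\gamma)$ with $\gamma\in(0,1)$. To apply the theorem to this case, \cite{Itkin} checks the collision hypothesis by appealing to \cite[Lemma~1]{Hybrid}. With Theorem~\ref{thm:main}, only Merton's computation is needed, in its constrained form (compare \cite{CK}).

Take $\wt A=\Pi\times[0,\infty)$ with $\Pi\subset\R^d$ nonempty and closed. Let $\wt\pi^*$ attain the maximum in
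\[
\nu=(1-\gamma)\max_{\wt\pi\in\Pi}\Big\{r+\wt\pi^\top(\wt\mu-r\one)-\tfrac\gamma2\wt\pi^\top\wt a\wt\pi\Big\},
\]
and let $f$ solve $f'+\frac\nu\gamma f+e^{-\beta t/\gamma}=0$ with $f(T)=1$, so that $f>0$ on $[0,T]$. Put
\[
\wt v(t,y,w)=f(t)^\gamma\frac{w^{1-\gamma}}{1-\gamma},\qquad\wt c^*(t,y,w)=\frac{we^{-\beta t/\gamma}}{f(t)}.
\]
Then $(\wt\pi^*,\wt c^*)$ maximizes $G$, and the maximum is $\frac{\gamma}{1-\gamma}f^{\gamma-1}w^{1-\gamma}\big(f'+\frac\nu\gamma f+e^{-\beta t/\gamma}\big)=0$. Conditions \eqref{eqn:neumann}, \eqref{eqn:growth} and \eqref{eqn:Lipschitz} hold by inspection. Hence $v=\wt v$ and \eqref{eqn:feedback} is optimal. The unconstrained, open market and fully invested solutions of \cite[Section~4]{Itkin} arise when $\Pi$ is, respectively, $\R^d$, a coordinate subspace, or the intersection of such a subspace with $\{\wt\pi^\top\one=1\}$.

\end{document}
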